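# The Limits of Covariate Ordering in Nonparametric Exponential Regression: Minimax Rates over All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract:** In its basic form, the covariate order method sorts the observations by covariate value and then uses only the sorted responses. We determine how accurate any such procedure can be, with both the order and the estimator left free. Consider censored exponential regression on $[0,1]^m$, with a $\beta$-Hölder hazard rate bounded away from zero and uniformly nondegenerate censoring. The minimax mean squared error at the sample points is, up to constants, the larger of the usual rate $n^{-2\beta/(2\beta+m)}$ and a term that does not depend on $\beta$. For a linear order of the covariate space, this term is $n^{-2/(m+2)}$ if the covariate density is only known to lie between $1/2$ and $2$, and $n^{-2/(m+1)}$ if it is uniform. For an order computed from the observed covariates, the terms are $(n\log n)^{-2/(m+2)}$ and $n^{-2/m}$. In the first of the four cases, the original covariate order estimator is rate optimal when run along a Hilbert curve.

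**Keywords and phrases:** Hazard regression, covariate order method, minimax lower bounds, ranks, space-filling curves, mutual information

## 1.1 Introduction

Consider censored lifetimes whose hazard rate $\lambda(x)$ is constant in time and depends on a vector $x$ of $m$ covariates. For $m=1$, Kvaløy and Lindqvist (2004) estimate $\lambda$ by sorting the units by covariate value, laying the observation times end to end, and smoothing the resulting point process. They prove consistency, without a rate. They also remark that the method has no direct extension to $m>1$, for want of a linear order, and they turn to additive models instead.

The basic estimator makes no use of the covariates once the sorting is done. This makes it insensitive to outlying covariate values and to the choice of scale, as Kvaløy (2002) points out for the related tests. We ask what this feature costs, and whether a better order or a better estimator could remove the cost.

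Ordering followed by a univariate analysis is a common device. Stute (1984) studies regression estimators based on the ranks of one covariate. The Hilbert curve is used by He and Owen (2016) for integration, and by Tygert (2021) to control for several covariates. Padilla, Sharpnack, Scott and Tibshirani (2018) apply a univariate smoother along a depth-first ordering of a graph. Kumar (2013, 2015) obtains mean squared error $O(1/n)$ for bandlimited functions of one variable from ordered samples at unknown locations. Each of these works analyses a particular kind of order. The only lower bound known to us that holds for all orders is the usual rate $n^{-2\beta/(2\beta+m)}$ of Stone (1982), which takes no account of the information lost in sorting.

In this paper we prove lower bounds over all orders and all estimators, and we show that they are attained up to constants. The problem and the results are stated in Section 1.2. Section 1.3 gives consequences for integrated error and for other regression models, and Section 1.4 contains the proofs.

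## 1.2 Order methods for exponential regression

We observe $n$ independent copies of $(T,\delta,X)$, where $T=\min(Z,Z')$ and $\delta=I(Z\le Z')$. The covariate vector $X$ has a density $f$ on $\mathcal X=[0,1]^m$. Given $X=x$, the lifetime $Z$ is exponential with hazard rate $\lambda(x)$, and the censoring time $Z'\in(0,\infty]$ is independent of $Z$. For a fixed $\kappa\in(0,1]$ we assume throughout that

$$\mathrm E(\min(Z',1)\mid X=x)\ge\kappa\quad\text{for all }x. \tag{1.1}$$

Fix $\beta,L>0$ and $0<a<b$. Let $\Lambda$ be the class of functions $\lambda:\mathcal X\to[a,b]$ whose partial derivatives of orders $1,\ldots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Write

$$r_n=n^{-2\beta/(2\beta+m)}.$$

The design is called *uniform* if $f\equiv1$, and *unknown* if $f$ ranges over all densities with $1/2\le f\le2$. The letters $c$ and $C$ denote positive constants, which may change from line to line. They depend only on $m,\beta,L,a,b,\kappa$ and, where one is used, the kernel. All bounds are for $n$ large enough in terms of the same quantities.

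### 1.2.1 Description of the class of methods

A *sample order* is any measurable rule that rearranges $X_1,\ldots,X_n$ into a sequence $X_{(1)},\ldots,X_{(n)}$. It may use all the covariates, but not the responses. A *fixed order* is the special case of sorting by a Borel linear order $\prec$ on $\mathcal X$, which may depend on $n$. Sorting by one coordinate, by an atomless risk score or along a space-filling curve gives a fixed order. A shortest path through the sample gives a sample order.

An *order method* consists of an order and an arbitrary measurable function $\hat\theta=(\hat\theta_1,\ldots,\hat\theta_n)$ of the sorted responses $Y=(T_{(i)},\delta_{(i)})_{i\le n}$. Its risk is

$$R=\frac1n\,\mathrm E\sum_{i=1}^n(\hat\theta_i-\theta_i)^2,\qquad \theta_i=\lambda(X_{(i)}).$$

Thus the estimate for a unit depends on its covariates only through the ordering.

As an example, put $W_j=T_{(1)}+\cdots+T_{(j)}$ and $K_h(u)=K(u/(nh))/(nh)$, and let

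$$\hat\theta_i=\sum_{j=1}^n\delta_{(j)}\big[K_h(W_i-W_j)+K_h(W_i+W_j)+K_h(W_i+W_j-2W_n)\big]. \tag{1.2}$$

This is the estimator of Kvaløy and Lindqvist (2004) at $X_{(i)}$, with their step correspondence function and reflection at the boundaries. It remains an order method if the kernel smoother is replaced by any other intensity estimator, or if $h$ is chosen from $Y$. Their variants that smooth on the covariate axis, or that backfit over several orders, use more information and are outside the class.

### 1.2.2 Main theoretical results

We distinguish four cases, and define a number $e_n$ in each.

| | Unknown design | Uniform design |
|---|---|---|
| Fixed orders | (A) $\;e_n=n^{-2/(m+2)}$ | (B) $\;e_n=n^{-2/(m+1)}$ |
| Sample orders | (C) $\;e_n=(n\log n)^{-2/(m+2)}$ | (D) $\;e_n=n^{-2/m}$ |

The first theorem shows that an error of order $e_n$ is unavoidable even for the simplest hazard rates. With $\lambda_0=(a+b)/2$ and $t_0=\min\{L,(b-a)/2\}$, the class $\Lambda$ contains

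$$\lambda_{k,t}(x)=\lambda_0+tx_k,\qquad 1\le k\le m,\quad 0<t\le t_0.$$

**Theorem 1.2.1** *Fix a censoring distribution that satisfies (1.1) and does not depend on $x$. Consider one of the cases (A)–(D), with $m\ge2$ in case (B). Every order method of that case has risk $R\ge ce_n$ for some $\lambda_{k,t}$ and some design of that case. This remains true if the estimator, though not the order, may depend on $(k,t)$.*

The first two exponents have a heuristic explanation. Under a fixed order, $j$ consecutive ranks occupy a volume of about $j/n$. Misplacing a unit by $j$ ranks therefore costs a squared error of at least about $(j/n)^{2/m}$. To stay within $j$ ranks, the position must be re-estimated after every $j$ observations if the design is unknown, and after every $j^2$ if it is uniform. Balancing $(j/n)^{2/m}$ against $1/j$ or $1/j^2$ gives (A) or (B).

For the upper bounds we use the Hilbert curve $H:[0,1]\to\mathcal X$, taken to be the identity when $m=1$. It is onto, preserves Lebesgue measure, is one-to-one outside a null set, and satisfies $|H(u)-H(u')|\le C|u-u'|^{1/m}$ (Sagan, 1994; He and Owen, 2016). The *Hilbert order* is the fixed order that sorts by $\phi(x)=\min H^{-1}(x)$. The variable $\phi(X)$ has density $f\circ H$.

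**Theorem 1.2.2** *Let $K$ be a probability density of bounded variation that vanishes outside $[-1,1]$. Put $\bar\beta=\min(\beta,1)$ and $h=n^{-m/(2\bar\beta+m)}$. Under the Hilbert order, the estimator (1.2) has risk*

$$R\le Cn^{-2\bar\beta/(2\bar\beta+m)}$$

*for all $\lambda\in\Lambda$, all densities $1/2\le f\le2$ and all censoring distributions satisfying (1.1).*

The last theorem states that the lower bounds are sharp in all four cases.

**Theorem 1.2.3** *Let $m\ge1$ and $\beta>0$. In each of the cases (A)–(D),*

$$c\max(r_n,e_n)\le\inf\sup R\le C\max(r_n,e_n).$$

*The infimum is over the order methods of that case. The supremum is over $\lambda\in\Lambda$, the designs of that case, and the censoring distributions satisfying (1.1), which may depend on $x$.*

Hence the usual rate $r_n$ survives the ordering exactly when

- $\beta\le1$, in cases (A) and (C);
- $\beta(m-1)\le m$, in case (B);
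- $\beta(m-2)\le m$, in case (D).

For $\beta=2$ and uniform design, the best fixed order loses nothing in rate with up to two covariates, and the best sample order with up to four. With one covariate and unknown design, no fixed-order method improves on $n^{-2/3}$, however smooth $\lambda$ is.

### 1.2.3 The logarithm in case (C)

A sample order can carry a message. By arranging a small part of the sample in prescribed patterns, it can describe where the other covariates lie. The estimator reads the message from the lifetimes.

Each symbol must be repeated often enough to be read, and the number of repetitions needed depends on the unknown variation of $\lambda$. We use of order $\log n$ repetition numbers in geometric progression. A symbol that is repeated far too seldom hardly affects the hazard rates, and one that is repeated very often is read correctly. For any given $\lambda$, only a bounded number of these levels contribute appreciably to the loss. The message can therefore be $\log n$ times longer than the loss it causes.

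This construction is inspired by the use of layered codes under mean squared error constraints in Bustin and Shamai (2013). The matching lower bound uses a dyadic analogue of the relation between mutual information and mean squared error found by Guo, Shamai and Verdú (2005) for Gaussian noise.

## 1.3 Applications to other losses and models

### 1.3.1 Integrated squared error

For a fixed order, let $\hat\lambda(x)$ be a function of $Y$ and of the number of $X_i$ that precede $x$, as the basic covariate order estimator is. Given $n+1$ observations, estimate the hazard rate of each unit by applying $\hat\lambda$ to the other $n$. This is an order method, and by exchangeability its risk equals $\mathrm E\int(\hat\lambda-\lambda)^2f$. The lower bounds in cases (A) and (B) therefore hold for this integrated error as well.

### 1.3.2 Additive, Cox and Gaussian regression

Each $\lambda_{k,t}$ depends on a single covariate, so it belongs to the additive model $\log\lambda(x)=\sum_kg_k(x_k)$. By Theorem 1.2.1, a method restricted to one order suffers from the dimension even in that model.

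Exponential regression is the submodel of the generalized Cox model with baseline hazard one. Theorem 1.2.1 therefore also bounds order methods for the relative risk function. This includes methods that first transform time by the Nelson–Aalen estimator, since that estimator is a function of $Y$.

The proof of Theorem 1.2.1 uses the response distribution only through parts (a) and (b) of Lemma 1.4.1. These also hold for $N(\lambda(x),1)$ responses, so the theorem applies to Gaussian regression.

## 1.4 Proofs

We use the inequalities of Le Cam, Pinsker and Fano, and the basic properties of entropy and mutual information, as given in Tsybakov (2009) and Cover and Thomas (2006). An event is called *negligible* if its probability decreases faster than every power of $n$, uniformly over the model.

### 1.4.1 Three lemmas

Consider $N\le n$ independent responses, each with a given censoring distribution satisfying (1.1). If their hazard rates form the vector $v$, their law $P_v$ has density $p_v=\prod_iv_i^{\delta_i}e^{-v_iT_i}$ with respect to a measure that does not depend on $v$. Put $\alpha(v,v')=\int\sqrt{p_vp_{v'}}$, and let $\|\cdot\|$ be the Euclidean norm.

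**Lemma 1.4.1** *Let $v,v',\theta\in[a,b]^N$ and $d=\|v-v'\|$.*

*(a) $\mathrm{KL}(P_v,P_{v'})\le Cd^2$ and $e^{-Cd^2}\le\alpha(v,v')\le e^{-cd^2}$.*

*(b) If $v$ and $v'$ agree outside an index set $S$, then every estimator satisfies*

$$\mathrm E_v\sum_{i\in S}(\hat\theta_i-v_i)^2+\mathrm E_{v'}\sum_{i\in S}(\hat\theta_i-v_i')^2\ge\tfrac14d^2e^{-Cd^2}.$$

*(c) If $\max_i|\theta_i-v_i|\le a/2$, then $P_\theta(p_{v'}\ge p_v)\le\exp(C\|\theta-v\|^2-cd^2)$.*

*Proof.* For (a) it suffices to take $N=1$. Censoring cannot increase the divergence, which is therefore at most $\log(v/v')-1+v'/v\le Cd^2$. With $\bar v=(v+v')/2$ we have $\sqrt{p_vp_{v'}}=p_{\bar v}(\sqrt{vv'}/\bar v)^\delta$, so

$$\alpha(v,v')=1-P_{\bar v}(\delta=1)\frac{(\sqrt v-\sqrt{v'})^2}{v+v'}.$$

The bounds on $\alpha$ follow because $(1-e^{-a})\kappa\le P_{\bar v}(\delta=1)\le1$.

The left side in (b) is at least $\frac12d^2\int\min(p_v,p_{v'})\ge\frac14d^2\alpha(v,v')^2$.

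For (c), a single response satisfies

$$\int\frac{p_\theta^2}{p_v}=\mathrm E_{2\theta-v}\Big(1+\frac{(\theta-v)^2}{v(2\theta-v)}\Big)^\delta\le1+C(\theta-v)^2.$$

By Cauchy–Schwarz, $P_\theta(A)^2\le P_v(A)\exp(C\|\theta-v\|^2)$ for every event $A$. Finally, $P_v(p_{v'}\ge p_v)\le\alpha(v,v')$. ∎

A *list* is an element $z=(z_1,\ldots,z_N)$ of $\mathcal X^N$, thought of as a guess at the covariates. The next lemma is an instance of the minimum complexity bound of Barron and Cover (1991), and the argument is that of Li (1999).

**Lemma 1.4.2** *Take a countable family of lists, with weights satisfying $\sum_ze^{-w(z)}\le1$. There is an estimator with values in $[a,b]^N$, based only on the responses and this weighted family, with the following property. If $\theta_i=\lambda(x_i)$ with $\lambda\in\Lambda$, then for every $z$ in the family*

$$\mathrm E_\theta\|\hat\theta-\theta\|^2\le C\Big(nr_n+\sum_i(\lambda(z_i)-\lambda(x_i))^2+w(z)\Big).$$

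*Proof.* The class $\Lambda$ has an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-m/\beta})$ elements (Kolmogorov and Tikhomirov, 1961). Taking $\varepsilon^2=r_n$ gives a net $\Lambda'\subset\Lambda$ with $\log|\Lambda'|\le Cnr_n$.

For each $\mu\in\Lambda'$ and each list $z$, form the candidate $v=(\mu(z_i))_i$ with weight $w(v)=w(z)+\log|\Lambda'|$. Let $\hat\theta$ minimize $-\log p_v+2w(v)$ over the candidates. The variable

$$Q=\sum_v e^{-w(v)}\sqrt{p_v/p_\theta}\,\big/\,\alpha(\theta,v)$$

has mean at most one. Keeping only its term $v=\hat\theta$, we find for every candidate $v$ that

$$-2\log\alpha(\theta,\hat\theta)\le2\log Q+\log\frac{p_\theta}{p_{\hat\theta}}+2w(\hat\theta)\le2\log Q+\log\frac{p_\theta}{p_v}+2w(v).$$

Take expectations, apply Jensen's inequality and Lemma 1.4.1(a), and choose the $\mu$ closest to $\lambda$. ∎

**Lemma 1.4.3** *Let $f\ge1/2$ and let $k\ge(\log n)^2$ be an integer. Outside a negligible event, the following holds for every subsample that contains all $X_i$ with $i>n/2$. If two points have Hilbert ranks in the subsample that differ by at most $k$, their $\phi$-values differ by at most $16k/n$.*

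*Proof.* Consider the intervals $[8k(l-1)/n,8kl/n)$ contained in $[0,1]$. Each is expected to contain at least $2k$ of the values $\phi(X_i)$, $i>n/2$. By Chernoff's bound, each contains more than $k$ of them, except on an event of probability at most $ne^{-k/4}$. Any subinterval of $[0,1]$ longer than $16k/n$ contains one of these intervals in its interior. ∎

We also fix a smooth function $g\not\equiv0$ with compact support in $(0,1)^m$, such that $\int g=0$ and $|g|\le1/2$. Given an integer $p$, divide $\mathcal X$ into $p^m$ cubes with lower corners $y_j$, and put

$$g_j(x)=g(p(x-y_j)). \tag{1.3}$$

### 1.4.2 Proof of Theorem 1.2.1 for fixed orders

Since the censoring does not depend on $x$, the law of $Y$ given the covariates is $P_\theta$. We shall move the covariates without changing their ranks.

*A parametrization of the order.* Let $F(x)$ be the Lebesgue measure of $\{x':x'\prec x\}$. For independent uniform $X_0,\ldots,X_l$, exchangeability gives

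$$\mathrm EF(X_0)^l=P(X_1,\ldots,X_l\prec X_0)=1/(l+1).$$

Hence $F(X_0)$ is uniform on $[0,1]$. As $F$ is monotone, sorting by $\prec$ almost surely agrees with sorting by $F$, under any design density.

Let $U$ and $V$ be independent and uniform on $[0,1]$ and on the circle $\mathbb R/\mathbb Z$, respectively. Representing the conditional law of $X_0$ given $F(X_0)$ as a function of $V$ (Kallenberg, 2002), we get a Borel map $\Gamma=(\Gamma_1,\ldots,\Gamma_m)$ such that $(U,\Gamma(U,V))$ has the law of $(F(X_0),X_0)$. If $U'$ has density $\varrho$ and is independent of $V$, it follows that

$$\Gamma(U',V)\text{ has density }\varrho\circ F,\qquad F(\Gamma(U',V))=U'\ \text{ a.s.} \tag{1.4}$$

*Perturbations that preserve ranks.* Divide $[0,1]$ into $B$ equal intervals $I_1,\ldots,I_B$. Let $0<\eta\le1/2$ and $\ell=\eta/(3B)$. Let $\tau_j$ be the continuous function that vanishes outside $I_j$, equals one on its middle third, and is linear on its outer thirds. For $r\in[0,\ell]$ and $s\in\mathbb R/\mathbb Z$, define

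$$\Psi_j^{r,s}(u,v)=\big(u+r\tau_j(u),\;v+sI(u\in I_j)\big).$$

The first coordinate is an increasing bijection of $I_j$ with slope in $[1-\eta,1+\eta]$. So the first coordinate of $\Psi_j^{r,s}(U,V)$ has a density $\varrho$ with $2/3\le\varrho\le2$ and $|\varrho-1|\le2\eta$, equal to one outside $I_j$. The second coordinate is uniform and independent of the first. Put

$$\Delta_{jk}(r,s)=n\,\mathrm E\big[\Gamma_k(\Psi_j^{r,s}(U,V))-\Gamma_k(U,V)\big]^2 .$$

This function vanishes at $(0,0)$, and it is continuous. Continuity is clear when $\Gamma_k$ is continuous. The general case follows by approximation in $L^2$, because composition with $\Psi_j^{r,s}$ has operator norm at most $\sqrt2$.

Now draw $(r,s)$ uniformly at random. For fixed $(u,v)$ with $u$ in the middle third of $I_j$, (1.4) shows that $\Gamma(u+r,v+s)$ has a density bounded by $1/\ell$. With probability at least $1/2$, its distance from the point $\Gamma(u,v)$ therefore exceeds $c\ell^{1/m}$. Hence the average of $\sum_k\Delta_{jk}(r,s)$ is at least $c(n/B)(\eta/B)^{2/m}$. Suppose that

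$$(n/B)(\eta/B)^{2/m}\ge C_0 \tag{1.5}$$

for a large enough constant $C_0$. By the intermediate value theorem, for each $j$ there are then $k,r,s$ with $\Delta_{jk}(r,s)=16$. Call the corresponding map $\Psi_j$. One value of $k$ serves a set $\mathcal J$ of at least $B/m$ indices $j$. We fix this $k$ and take $\lambda=\lambda_{k,t_0}$.

*The loss on one interval.* Let $\omega=(u_i,v_i)_{i\le n}$ be a configuration with distinct $u_i$. Sort the covariates $\Gamma(u_i,v_i)$ by $u_i$ and generate the responses. Let $L_j(\omega)$ be the expected squared error of the estimator, summed over the units with $u_i\in I_j$. Let $\Psi_j$ act on each point of $\omega$, and put

$$d_j^2(\omega)=\sum_i\big[\Gamma_k(\Psi_j(u_i,v_i))-\Gamma_k(u_i,v_i)\big]^2 .$$

The map $\Psi_j$ preserves all ranks and the set of units in $I_j$. It changes $\theta$ only at those units, and by a squared distance $t_0^2d_j^2$. By Lemma 1.4.1(b), there is a constant $c_1>0$ such that

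$$L_j(\omega)+L_j(\Psi_j\omega)\ge2c_1\quad\text{whenever }8\le d_j^2(\omega)\le24. \tag{1.6}$$

From now on let $\omega$ consist of $n$ independent copies of $(U,V)$. Then $d_j^2$ is a sum of independent terms in $[0,1]$ and has mean 16, so its variance is at most 16. By Chebyshev's inequality, the condition in (1.6) holds with probability at least $3/4$.

*Case (A).* Take $\eta=1/2$ and $B=\lfloor c_2n^{m/(m+2)}\rfloor$, with $c_2$ so small that (1.5) holds. For $\sigma\subseteq\mathcal J$, let $\Psi_\sigma$ be the composition of the commuting maps $\Psi_j$, $j\in\sigma$. By (1.4), $\Psi_\sigma\omega$ generates a sample, sorted by $\prec$, from a density $f_\sigma$ with values in $[2/3,2]$. Under this design,

$$nR\ge\sum_{j\in\mathcal J}\mathrm EL_j(\Psi_\sigma\omega).$$

For $j\notin\sigma$ we have $d_j(\Psi_\sigma\omega)=d_j(\omega)$. Pair $\sigma$ with $\sigma\cup\{j\}$ and apply (1.6). The average of $nR$ over all $\sigma$ is then at least $\frac34c_1|\mathcal J|$. Thus $R\ge cB/n\ge cn^{-2/(m+2)}$ for some $\sigma$.

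*Case (B).* Take $\eta^2=B/(32n)$ and $B=\lfloor c_2n^{(m-1)/(m+1)}\rfloor$, which is positive for large $n$ because $m\ge2$. The left side of (1.5) equals $32^{-1/m}n^{(m-1)/m}B^{-(m+1)/m}$, so (1.5) holds for small $c_2$.

The divergence of the law of $\Psi_j\omega$ from that of $\omega$ is at most $n\int(\varrho-1)^2\le4n\eta^2/B=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Now (1.6) gives

$$\tfrac34\le P(L_j(\omega)\ge c_1)+P(L_j(\Psi_j\omega)\ge c_1)\le2P(L_j(\omega)\ge c_1)+\tfrac14 .$$

Hence $\mathrm EL_j(\omega)\ge c_1/4$ for every $j\in\mathcal J$. Under the uniform design, $R\ge cB/n\ge cn^{-2/(m+1)}$. ∎

### 1.4.3 Proof of Theorem 1.2.1 for sample orders

Suppose that $R\le\varepsilon^2$ for all $\lambda_{k,t}$ and all designs of the case considered. Draw the design from a finite prior, to be specified below, and let $\mathbf X=(X_{(1)},\ldots,X_{(n)})$.

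*An upper bound on the information.* Put $t_j=2^{-j}t_0$ for $0\le j\le J=\lceil\log_2n\rceil$. Given $\mathbf X$, generate independent vectors $Y^{k,j}$ of sorted responses, with hazard functions $\lambda_{k,t_j}$. Apply the estimator to $Y^{k,j}$, and let $\xi_i^{k,j}$ be the projection of $(\hat\theta_i-\lambda_0)/t_j$ on $[0,1]$. Then

$$\mathrm E\sum_i(\xi_i^{k,j}-X_{(i)k})^2\le n\varepsilon^2/t_j^2 . \tag{1.7}$$

The conditional information $I(\mathbf X;Y^{k,j}\mid Y^{k,j+1},\ldots,Y^{k,J})$ is at most the expected divergence of the law of $Y^{k,j}$ given $\mathbf X$ from any law determined by the conditioning variables. For $j<J$ we use $P_v$ with $v_i=\lambda_0+t_j\xi_i^{k,j+1}$. Lemma 1.4.1(a) and (1.7) give

$$I(\mathbf X;Y^{k,j}\mid Y^{k,j+1},\ldots,Y^{k,J})\le Ct_j^2\,n\varepsilon^2/t_{j+1}^2=4Cn\varepsilon^2 .$$

The choice $v_i=\lambda_0$ similarly gives $I(\mathbf X;Y^{k,J})\le Cnt_J^2\le C$ and $I(\mathbf X;Y^{k,0})\le Cn$.

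Let $\hat{\mathbf X}$ have entries $\hat X_i=(\xi_i^{1,0},\ldots,\xi_i^{m,0})$. By data processing, conditional independence and the chain rule,

$$I(\mathbf X;\hat{\mathbf X})\le\sum_kI(\mathbf X;Y^{k,0})\le C\min(n,\;1+n\varepsilon^2\log n). \tag{1.8}$$

By (1.7) we also have $\mathrm E\|\hat{\mathbf X}-\mathbf X\|^2\le mn\varepsilon^2/t_0^2$.

*Case (D).* Here $\mathbf X$ is a rearrangement of $n$ uniform points, so it has a density bounded by $n!$. Its differential entropy is therefore at least $-n\log n$. Its conditional entropy given $\hat{\mathbf X}$ is at most the entropy of $\mathbf X-\hat{\mathbf X}$, and the Gaussian law maximizes entropy for a given second moment. Hence

$$Cn\ge I(\mathbf X;\hat{\mathbf X})\ge-n\log n-\frac{mn}2\log\frac{2\pi e\,\varepsilon^2}{t_0^2}.$$

This gives $\varepsilon^2\ge cn^{-2/m}$.

*Case (C).* Take $p=\lceil(n\log n)^{1/(m+2)}\rceil$ in (1.3), and put $M=p^m$. Let the design be $f_\sigma=1+\sum_j\sigma_jg_j$, with independent uniform signs $\sigma_j$. Given $\sigma$, the sum $G_j=\sum_ig_j(X_i)$ has mean $\sigma_j(n/M)\int g^2$ and variance at most $Cn/M$.

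Put $\hat G_j=\sum_ig_j(\hat X_i)$, and let $\hat\sigma_j$ be its sign. The $g_j$ have disjoint supports and Lipschitz constants at most $Cp$, so

$$\mathrm E\sum_j|\hat G_j-G_j|\le Cp\,\mathrm E\sum_i|\hat X_i-X_{(i)}|\le Cpn\varepsilon .$$

Markov's inequality now gives

$$\frac1M\sum_jP(\hat\sigma_j\ne\sigma_j)\le C\big(p\varepsilon+\sqrt{M/n}\big).$$

Note that $M/n\to0$. If the right side exceeds $1/4$, then $\varepsilon^2\ge cp^{-2}$. Otherwise Fano's inequality for each sign, together with concavity of the binary entropy, gives $I(\mathbf X;\hat{\mathbf X})\ge I(\sigma;\hat\sigma)\ge cM$. Then (1.8) yields $\varepsilon^2\ge cM/(n\log n)$. Both bounds are of order $(n\log n)^{-2/(m+2)}$. ∎

### 1.4.4 Proof of Theorem 1.2.2

Put $k=\lceil2e^bnh/\kappa\rceil$. Given the covariates, the variables $\min(T_{(j)},1)$ are independent with means at least $\kappa e^{-b}$. By Hoeffding's inequality, outside a negligible event any $k$ consecutive $T_{(j)}$ have a sum exceeding $nh$. By Lemma 1.4.3 we may also assume that

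$$|\theta_j-\theta_i|\le Ch^{\bar\beta/m}\quad\text{for }|j-i|\le k.$$

The excluded events can be ignored, because $0\le\hat\theta_i\le C/h$.

Fix $i$, and write (1.2) as $\hat\theta_i=\sum_j\delta_{(j)}w(W_j)$, where $w$ is set to zero outside $[0,W_n]$. The function $w$ is nonnegative and has total variation at most $C/(nh)$. It vanishes outside $A=[W_i-nh,W_i+nh]\cap[0,W_n]$. Since $W_n>nh$,

$$\int w=\int_{W_i-2W_n}^{W_i+W_n}K_h=1 .$$

Let $\nu$ be the signed measure with mass $\delta_{(j)}$ at each $W_j$, minus $\theta_i$ times Lebesgue measure. Then $\hat\theta_i-\theta_i=\int w\,d\nu$. Integrating over the level sets of $w$ gives

$$|\hat\theta_i-\theta_i|\le\frac C{nh}\sup_{I}|\nu(I)|,$$

where $I$ ranges over the subintervals of $A$.

The set $A$ is covered by the intervals $[W_{j-1},W_j]$ with $|j-i|\le k$, where $W_0=0$. With all indices restricted to this range, the supremum is at most

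$$\max_{l\le l'}\Big|\sum_{j=l}^{l'}(\delta_{(j)}-\theta_jT_{(j)})\Big|+Ch^{\bar\beta/m}\sum_jT_{(j)}+2+2b\max_jT_{(j)} .$$

Given the covariates, the variables $\delta_{(j)}-\theta_jT_{(j)}$ are independent, with mean zero and variance at most one. Also $\mathrm ET_{(j)}^2\le2/a^2$. By Doob's inequality, the last display has second moment at most $C(k+k^2h^{2\bar\beta/m})$. Therefore

$$R\le C\big\{(nh)^{-1}+h^{2\bar\beta/m}\big\},$$

and the choice of $h$ completes the proof. ∎

### 1.4.5 Proof of Theorem 1.2.3

*The lower bounds.* The bound $ce_n$ is Theorem 1.2.1, except in case (B) with $m=1$, where $e_n\le r_n$. It remains to prove the bound $cr_n$, for which we use the standard argument.

Take the uniform design, no censoring, and $p=\lceil n^{1/(2\beta+m)}\rceil$ in (1.3). For a small constant $c_0$, all the functions $\lambda_0+c_0p^{-\beta}\sum_j\sigma_jg_j$ with $\sigma_j=\pm1$ belong to $\Lambda$. Condition on the covariates, which fixes the order. Reversing $\sigma_j$ changes $\theta$ only at the units in cube $j$, and by a squared distance $4c_0^2p^{-2\beta}\sum_ig_j(X_i)^2$. The mean of this quantity lies between two positive constants, and its variance tends to zero. By Lemma 1.4.1(b), the average of $R$ over $\sigma$ is at least $cp^m/n\ge cr_n$.

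For the upper bounds, Theorem 1.2.2 settles case (A), and also all cases with $\beta\le1$. We assume from now on that $\beta>1$, so that $\lambda$ is Lipschitz with constant $C$.

*Upper bound in case (B).* Use the Hilbert order. Then $u_i=\phi(X_{(i)})$ are uniform order statistics. Put $\xi_i=(n+1)u_i-i$ and $\xi_0=0$. The variance formula for the beta distribution gives $\mathrm E(\xi_i-\xi_j)^2\le|i-j|$.

Let $k=\lceil n^{2/(m+1)}\rceil$. To each integer sequence $s=(s_j)_{0\le j\le n/k}$ with $s_0=0$, attach the list $z_i=H(\tilde u_i)$, where $\tilde u_i$ is the projection of $(i+\sqrt k\,s_{\lfloor i/k\rfloor})/(n+1)$ on $[0,1]$. Give this list the weight $\sum_{j\ge1}(1+|s_j-s_{j-1}|)$. These weights are admissible in Lemma 1.4.2, since $\sum_{l\in\mathbb Z}e^{-1-|l|}<1$.

Apply that lemma conditionally on the covariates, and evaluate its bound at $s_j=\lfloor\xi_{jk}/\sqrt k\rfloor$. The expected weight is at most $3n/k$, and $\mathrm E(\tilde u_i-u_i)^2\le4k/n^2$. By the Hölder property of $H$ and Jensen's inequality, $\mathrm E|z_i-X_{(i)}|^2\le C(k/n^2)^{1/m}$. Thus

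$$R\le C\big\{r_n+(k/n^2)^{1/m}+1/k\big\}\le C\big(r_n+n^{-2/(m+1)}\big).$$

*Upper bound in case (D).* We use the following matching theorem (Ajtai, Komlós and Tusnády, 1984; Talagrand, 1994; see also the introduction of Ambrosio, Stra and Trevisan, 2019). For two independent uniform samples of size $n$ in $\mathcal X$,

$$\mathrm E\min_\pi\frac1n\sum_i|X_{\pi(i)}-X_i'|^2\le\begin{cases}Cn^{-2/m},&m\ge3,\\ Cn^{-1}\log n,&m\le2,\end{cases}$$

where $\pi$ ranges over the permutations. Fix a value $z$ of the second sample for which the conditional expectation obeys this bound. Order the observations by a minimizing permutation, and apply Lemma 1.4.2 with the single list $z$. Since $n^{-1}\log n\le Cr_n$, we get $R\le C(r_n+n^{-2/m})$.

*Upper bound in case (C).* Put

$$M=\lceil(n\log n)^{m/(m+2)}\rceil,\qquad D=\lceil M/\log n\rceil .$$

Then $D$, $nM^{-2/m}$ and $ne_n$ are of the same order. We must show that $\mathrm E\|\hat\theta-\theta\|^2\le C(nr_n+D)$. All estimates will lie in $[a,b]$, so negligible events can be ignored. Define

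$$q=\lceil n^{1/(m+2)^4}\rceil,\quad G=q^m,\quad \rho=q^{-m-2},\quad J=\lfloor\log_2q\rfloor,\quad D'=\lceil2M/J\rceil,$$

$$\ell_j=2^jq^{m+3}\ \ (1\le j\le J),\qquad N_0=q^{2m+5},\qquad N_1=N_0+D'\sum_j\ell_j .$$

Since $J$ is of order $\log n$, we have $D'\le CD$. Comparing powers of $n$ gives $q^{3m+5}=o(D)$ and $Dq^{m^2+3m+4}=o(n)$. Hence

$$GN_0=o(D),\qquad N_1\le CDq^{m+4}=o(n\rho^m). \tag{1.9}$$

*Step 1: the main points and their description.* Divide $\mathcal X$ into $G$ cubes of side $1/q$, and let $Q_1,\ldots,Q_G$ be the concentric cubes of side $\rho$. By (1.9) and Chernoff's bound, outside a negligible event each $Q_l$ contains at least $N_1$ of the $X_i$ with $i\le n/2$. On the exceptional event, use any order. Otherwise, call the first $N_1$ such points in each $Q_l$ *pilot points*.

The other $N=n-GN_1$ points are the *main points*. Sort them by the Hilbert order as $x_1,\ldots,x_N$, and place them at the end of the sequence.

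For $S\in\{D,M\}$, split $1,\ldots,N$ in a fixed way into $S$ nonempty consecutive blocks of size at most $\lceil n/S\rceil$. An *$S$-list* takes the value $H(s_l/S)$ throughout block $l$, where $0\le s_1\le\cdots\le s_S\le S$ are integers. There are $\binom{2S}S\le4^S$ such lists. The *true* $S$-list has $s_l=\lfloor S\phi(x_i)\rfloor$, where $i$ is the first index of block $l$. By Lemma 1.4.3, outside a negligible event it satisfies

$$\max_i|z_i-x_i|\le CS^{-1/m}. \tag{1.10}$$

Encode the true $M$-list by $2M$ bits. Pad these with zeros, and divide them into $J$ *levels* of $D'$ bits each.

*Step 2: the order of the pilot points.* The sequence begins with a training segment, which consists of $N_0$ pilot points from each of $Q_1,\ldots,Q_G$ in turn. One *word* then follows for each bit.

For a bit of level $j$, the word repeats a pattern $\ell_j$ times. The pattern is $(1,2,\ldots,G)$ if the bit is 0, and $(2,\ldots,G,1)$ if it is 1. The symbol $l$ stands for the next unused pilot point in $Q_l$. This uses every pilot point exactly once, whatever the bits are. The positions of all segments and words are deterministic, so the estimator knows them.

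*Step 3: training.* Estimate all hazard rates in the training segment by $\lambda_0$. By (1.9) this costs $o(D)$.

Let $\hat\mu_l$ maximize the likelihood of a common hazard rate for the $N_0$ training responses from $Q_l$, over a grid in $[a,b]$ with mesh at most $\rho$ and at most $C/\rho$ points. All values of $\lambda$ on $Q_l$ are within $C\rho$ of one grid point $\mu$. Since $N_0\rho^2=q$, Lemma 1.4.1(c) shows that a given grid point at distance more than $C_1\rho$ from $\mu$ is selected with probability at most $e^{-q}$, provided the constant $C_1$ is large enough. So outside a negligible event,

$$|\hat\mu_l-\lambda(x)|\le C\rho\quad\text{for all }l\text{ and all }x\in Q_l. \tag{1.11}$$

*Step 4: reading the words.* Condition on the covariates and the training responses, and assume (1.11). For a word of level $j$, substitute $\hat\mu_l$ for $l$ in the two possible symbol sequences. This gives two hazard vectors $v^0$ and $v^1$ with

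$$\|v^0-v^1\|^2=\ell_j\zeta,\qquad \zeta=\sum_{l=1}^G(\hat\mu_l-\hat\mu_{l+1})^2,\quad \hat\mu_{G+1}=\hat\mu_1 .$$

Choose the vector with the larger likelihood. This choice serves both as the decoded bit and as the estimate of the hazard rates in the word.

By (1.11), the squared distance from the true hazard vector of the word to the correct choice is at most $C\ell_jG\rho^2=C2^j/q\le C$. By Lemma 1.4.1(c), the bit is misread with probability at most

$$Ce^{-c\ell_j\zeta}. \tag{1.12}$$

The expected squared error, summed over all the words, is therefore at most

$$CD'\sum_{j=1}^J\big(2^j/q+\ell_j\zeta e^{-c\ell_j\zeta}\big)\le CD .$$

The last inequality holds uniformly in $\zeta\ge0$, because $2^J\le q$ and the $\ell_j$ double from one level to the next.

*Step 5: the main points.* Condition on the covariates and all the pilot responses, and apply Lemma 1.4.2 to the main points. The family consists of all $D$-lists, each with weight $\log(2\cdot4^D)$, and the decoded $M$-list, with weight $\log2$. If the decoded bits describe no list, use an arbitrary one. We distinguish two cases, with $C_2$ a large constant.

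Suppose first that $\max\lambda-\min\lambda\ge C_2/q$. By (1.11) and the Lipschitz property, $\max_l\hat\mu_l-\min_l\hat\mu_l\ge1/q$. Cauchy–Schwarz gives $\zeta\ge q^{-2}/G$, so that $\ell_j\zeta\ge q$ for all $j$. By (1.12), every bit is read correctly outside a negligible event. Evaluate the bound of Lemma 1.4.2 at the decoded list. By (1.10) it is at most

$$C(nr_n+nM^{-2/m}+1)\le C(nr_n+D).$$

Suppose next that $\max\lambda-\min\lambda<C_2/q$, and put $\gamma=\min(\beta,2)>1$. Taylor's formula along a coordinate segment of length $s\le1/2$ gives $|\partial_k\lambda(x)|\le C_2/(qs)+Cs^{\gamma-1}$. With $s=q^{-1/\gamma}$, we see that $\lambda$ has Lipschitz constant at most $Cq^{-(1-1/\gamma)}$. Evaluate the bound of Lemma 1.4.2 at the true $D$-list. By (1.10) it is at most

$$C\big\{nr_n+q^{-2(1-1/\gamma)}(\log n)^{2/m}\,nM^{-2/m}+D\big\}\le C(nr_n+D),$$

since $q$ grows as a power of $n$. Adding the contributions of Steps 3–5 completes the proof. ∎

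## 1.5 Conclusions

We have found the minimax rates for estimating a Hölder hazard rate at the sample points when the covariates enter only through one ordering. For fixed orders and a design density known only to lie between $1/2$ and $2$, the covariate order estimator along a Hilbert curve is rate optimal in every dimension. In that setting, no order method can profit from smoothness beyond Lipschitz. For smoother hazard rates, a uniform design improves the exponent, while letting the order depend on the sample under an unknown design gains only a power of $\log n$.

The procedures for cases (B)–(D) serve to show that the bounds are sharp, and are not proposed for practical use. All our upper bounds take $\beta$ as known. We have not determined the rates for unknown design densities of a given smoothness, which lie between the two design classes studied here.

## References

1. Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings, *Combinatorica* **4**: 259–264.

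2. Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem, *Probability Theory and Related Fields* **173**: 433–477.

3. Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation, *IEEE Transactions on Information Theory* **37**: 1034–1054.

4. Bustin, R. and Shamai, S. (2013). MMSE of "bad" codes, *IEEE Transactions on Information Theory* **59**: 733–743.

5. Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edn, Wiley, Hoboken.

6. Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels, *IEEE Transactions on Information Theory* **51**: 1261–1282.

7. He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve, *Journal of the Royal Statistical Society, Series B* **78**: 917–931.

8. Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edn, Springer-Verlag, New York.

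9. Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces, *American Mathematical Society Translations, Series 2* **17**: 277–364.

10. Kumar, A. (2013). Bandlimited signal reconstruction from the distribution of unknown sampling locations, arXiv:1303.1285.

11. Kumar, A. (2015). Bandlimited spatial field sampling with mobile sensors in the absence of location information, arXiv:1509.03966.

12. Kvaløy, J. T. (2002). Covariate order tests for covariate effect, *Lifetime Data Analysis* **8**: 35–51.

13. Kvaløy, J. T. and Lindqvist, B. H. (2004). The covariate order method for nonparametric exponential regression and some applications in other lifetime models, in *Parametric and Semiparametric Models with Applications to Reliability, Survival Analysis, and Quality of Life*, Birkhäuser, Boston.

14. Li, J. Q. (1999). *Estimation of Mixture Models*, PhD thesis, Yale University.

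15. Padilla, O. H. M., Sharpnack, J., Scott, J. G. and Tibshirani, R. J. (2018). The DFS fused lasso: linear-time denoising over general graphs, *Journal of Machine Learning Research* **18**(176): 1–36.

16. Sagan, H. (1994). *Space-Filling Curves*, Springer-Verlag, New York.

17. Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics* **10**: 1040–1053.

18. Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates, *Annals of Statistics* **12**: 917–926.

19. Talagrand, M. (1994). The transportation cost from the uniform measure to the empirical measure in dimension ≥ 3, *Annals of Probability* **22**: 919–959.

20. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer-Verlag, New York.

21. Tygert, M. (2021). Controlling for multiple covariates, arXiv:2112.00672.
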